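# Dimension-Free Loss Bounds for Binary Conditional Random Fields: Lower Bounds and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee showed that, on unit-norm inputs, online Bayesian logistic regression loses at most twice the log loss of any weight vector $w$ plus $\|w\|^2/2$, whatever the dimension and the number of examples. We determine how far this guarantee extends to conditional random fields with binary labels, pairwise potentials, features in the Euclidean unit ball, and transition weights of norm at most $\beta$. First, on linear chains, the best coefficient of $\|w\|^2$ available to any forecaster is $\Theta(e^{4\beta})$. Second, for state weights of norm at most one and any class of bounded-degree graphs, the dimension-free minimax regret on $N$ labels is $O(\sqrt N)$ if and only if the Ising ferromagnet at inverse temperature $\beta$ has bounded susceptibility on the class. On graphs of maximum degree $\Delta\ge3$, the regret has order $N^{1/2}$, $N^{3/5}$ or $N^{2/3}$ according as $\beta$ is below, at or above a threshold. On subgraphs of the square grid the critical order is $N^{15/23}$, and on bounded-degree forests the exponent varies continuously with $\beta$. One Bayesian forecaster attains all of these rates.

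## 1 Introduction

Logistic regression and conditional random fields (CRFs) [16] are built from the same log-linear formula, and many facts about the first carry over to the second. Banerjee [2] characterized both models in terms of exponential families. For logistic regression alone, he also proved an online guarantee [2, Theorem 5]. With a standard Gaussian prior and unit-norm inputs, the Bayesian forecaster satisfies

$$L_{\rm Bayes}(S)\le 2L_w(S)+\tfrac12\|w\|^2\tag{1.1}$$

for every sequence $S$ and every weight vector $w$, where $L$ denotes cumulative log loss. Neither the dimension nor the amount of data appears. With a narrower prior, the same proof gives $(1+\epsilon)L_w(S)+O(\|w\|^2/\epsilon)$, and hence regret $O(\sqrt N)$ on $N$ labels against bounded weights. In this paper we ask: does this guarantee also carry over to CRFs, and if not, what is the best one that does?

General results on online learning do not answer the question. Logarithmic regret bounds for logistic models [14, 11, 23, 9] grow with the dimension. Online gradient descent [26] is dimension-free, but on examples with $n$ labels each its standard bound is $O(\sqrt{nN})$, which is vacuous for a few large examples. Bayesian CRFs were introduced in [21]. Generalization from a few large examples [17] and estimation from a single one [8] have been studied under assumptions on how the labels are generated. We know of no earlier matching regret bounds for CRFs that are uniform in both the dimension and the size of the examples.

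We consider binary pairwise CRFs with features in the unit ball and transition weights of norm at most $\beta$. Our first result shows that (1.1) already fails on linear chains. No forecaster achieves it for all $w$, even with larger constants. If the factor 2 is kept, the optimal coefficient of $\|w\|^2$ is $\Theta(e^{4\beta})$.

Our second result shows that on richer graphs the rates themselves change. Suppose that degrees are bounded and the state weights have norm at most one. Then the rates $1/\epsilon$ and $\sqrt N$ survive *if and only if* the Ising susceptibility at inverse temperature $\beta$ is bounded over the allowed graphs. For all graphs of a given maximum degree, for forests of that degree, and for subgraphs of the square grid, we find the optimal rates at every $\beta$, including the critical values. The lower bounds hold for all forecasters, and the upper bounds hold for arbitrary labels and couplings of either sign.

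Criticality is known to affect hypothesis testing in Ising models [19], and Mastromatteo and Marsili [18] argued that distinguishable models accumulate near critical points. Our lower bounds are in the same spirit. The upper bounds combine the Gaussian perturbation argument of [14, 2] with an adaptation of an inequality of Ding, Song and Sun [10].

Section 2 gives the background. Section 3 treats chains, and Section 4 treats graphs of bounded degree. Section 5 discusses the scope of the results, and Section 6 concludes.

## 2 Background

**2.1 Ising Models.** Let $G$ be a finite simple graph with $|G|$ vertices. The Ising model with fields $f_v$ and couplings $J_e$ is the distribution

$$\mu(y)\propto\exp\Big(\sum_v f_vy_v+\sum_{uv}J_{uv}y_uy_v\Big),\qquad y_v\in\{-1,+1\}.$$

We write $\mu(F)$ for the expectation of $F$, and $\lambda_v(\mu)=\operatorname{artanh}\mu(y_v)$. Adding $t$ to $f_v$ adds $t$ to $\lambda_v(\mu)$ and does not change the conditional laws given $y_v$.

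Fix $\beta>0$ and put $\theta=\tanh\beta$. Let $\nu_{G,h}$ be the model with all couplings equal to $\beta$ and fields $h$, where a scalar $h$ denotes a constant field. With $M=\sum_vy_v$, the cumulant function and the susceptibility of $G$ are

$$\psi_G(h)=\log\nu_{G,0}(e^{hM}),\qquad \chi_G=\nu_{G,0}(M^2)/|G|.$$

We use three classical facts about models whose fields and couplings are nonnegative [12, 13].

- *Griffiths:* the expectation of a product of labels is nonnegative, and is nondecreasing in every field and coupling.
- *FKG:* increasing functions are nonnegatively correlated.
- *GHS:* all second partial derivatives of $\mu(y_v)$ with respect to the fields are nonpositive.

By GHS, $\psi_G'$ is concave on $[0,\infty)$. Since $\psi_G$ is even, for $h\ge0$ we obtain

$$\psi_G(h)\le\tfrac12|G|\chi_Gh^2,\qquad h\psi_G'(h)\le2\psi_G(h),\qquad \nu_{G,0}(|M|)\ge\sqrt{|G|\chi_G/3}.\tag{2.2}$$

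For the last inequality, note that $\psi_G^{(4)}(0)\le0$ means $\nu_{G,0}(M^4)\le3\nu_{G,0}(M^2)^2$, and apply Hölder's inequality.

**2.2 Online Conditional Random Fields.** An input $x$ consists of a graph $G$ and feature vectors $x_v,x_e\in\mathbb R^d$ of norm at most one on its vertices and edges. A weight vector $w=(a,b)\in\mathbb R^{2d}$ has state weights $a$ and transition weights $b$. The CRF $p(y|x,w)$ is the Ising model with

$$f_v=\langle a,x_v\rangle,\qquad J_e=\langle b,x_e\rangle .$$

On a single vertex this is logistic regression with weight vector $2a$.

In round $t$, a forecaster $\mathcal A$ sees an input with graph $G_t$ and announces a distribution on labelings. It then loses minus the log probability of the true labeling. We write $L_{\mathcal A}(S)$ and $L_w(S)$ for the total losses of $\mathcal A$ and of $p(\cdot|\cdot,w)$ on a sequence $S$, and $N(S)=\sum_t|G_t|$ for the number of labels.

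The Bayesian forecaster with prior $P=\mathcal N(0,\sigma^2I)$ has loss $L^\sigma(S)=-\log E_{w'\sim P}\,e^{-L_{w'}(S)}$. Changing measure to $\mathcal N(w,\sigma^2I)$ and applying Jensen's inequality, as in [14, 2], gives

$$L^\sigma(S)\le E_{w'\sim\mathcal N(w,\sigma^2I)}L_{w'}(S)+\frac{\|w\|^2}{2\sigma^2}.\tag{2.3}$$

In a given round, the fields and couplings of $w'$ differ from those of $w$ by centered Gaussians $g_v,g_e$ of variance at most $\sigma^2$. These may be arbitrarily correlated.

Our lower bounds all use the same inputs. The *$T$-fold design on $G$* has dimension $T$, standard basis $\mathbf e_1,\dots,\mathbf e_T$, and $T$ rounds. In round $t$ the graph is $G$, every vertex feature is $\mathbf e_t$, and every edge feature is $\mathbf e_1$. For $\xi\in\{-1,+1\}^T$, the weight vector $(h\xi,\beta\mathbf e_1)$ predicts $\nu_{G,\xi_th}$ in round $t$.

## 3 Online Performance on Linear Chains

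We begin with inputs whose graphs are paths of arbitrary lengths.

**Theorem 1** *Let $\beta>0$, and suppose that all graphs are paths.*

*(a) For $\sigma=e^{-2\beta}/10$, every $S$, and every $w=(a,b)$ with $\|b\|\le\beta$,*

$$L^\sigma(S)\le2L_w(S)+50e^{4\beta}\|w\|^2 .$$

*(b) For every $c\ge1$ there is $\kappa_c>0$, depending only on $c$, with the following property. In every sufficiently large dimension and for every forecaster $\mathcal A$, there are $S$ and $w$ with $\|b\|=\beta$ such that*

$$L_{\mathcal A}(S)\ge cL_w(S)+\kappa_ce^{4\beta}\|w\|^2 .$$

*Proof.* (a) Consider a path $1,\dots,n$. Let $J_i$ be the coupling between $i$ and $i+1$, with $J_0=J_n=0$. Summing out labels from the right gives

$$-\log p(y|x,w)=\sum_i\log(1+e^{-2y_iz_i}),$$

where $z_i=J_{i-1}y_{i-1}+t_i$ and $t_i=f_i+\operatorname{artanh}(\tanh J_i\tanh t_{i+1})$. The function $\operatorname{artanh}(\tanh J\tanh t)$ is $|\tanh J|$-Lipschitz in $t$ and 1-Lipschitz in $J$. Using primes for $w'$, we get

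$$|t_i'-t_i|\le|g_i|+|g_{i,i+1}|+\theta|t'_{i+1}-t_{i+1}|.$$

Thus $|z_i'-z_i|$ is bounded by a fixed nonnegative combination of the $|g_v|$ and $|g_e|$, with total weight at most $1+2/(1-\theta)\le3e^{2\beta}$. By convexity,

$$Ee^{2|z_i'-z_i|}\le Ee^{0.6|Z|}<2,$$

where $Z$ is standard normal. We finish as in [2]. Jensen's inequality gives

$$E\log(1+e^{-2y_iz_i'})\le\log(1+2e^{-2y_iz_i})\le2\log(1+e^{-2y_iz_i}).$$

Sum over positions and rounds, and apply (2.3).

(b) Put $\delta=1/(20c)$, $n=\lceil\delta e^{2\beta}\rceil$ and $h=\log(1/\delta)/(2n)$. Take any $T\ge\beta^2/h^2$, and use the $T$-fold design on the $n$-vertex path. In round $t$, give every vertex the same label $\xi_t$, chosen so that the forecaster assigned this labeling probability at most $1/2$. Then $L_{\mathcal A}\ge T\log2$.

Let $w=(h\xi,\beta\mathbf e_1)$. Relative to the true labeling, the opposite constant labeling has weight $e^{-2hn}$, and a labeling with $k$ sign changes has weight at most $e^{-2\beta k}$. Hence in each round

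$$\frac1{p(y|x,w)}\le1+e^{-2hn}+2\big((1+e^{-2\beta})^{n-1}-1\big)\le1+\delta+2(e^\delta-1)\le1+5\delta .$$

So $cL_w\le T/4$. Since $\|w\|^2\le2Th^2$,

$$L_{\mathcal A}-cL_w\ge0.4\,T\ge\frac{\|w\|^2}{5h^2}\ge\frac{4\delta^2}{5\log^2(1/\delta)}\,e^{4\beta}\|w\|^2.\qquad\blacksquare$$

Letting $\beta\to\infty$ in (b) shows that no choice of constants makes (1.1) true for linear-chain CRFs.

## 4 Online Performance on Graphs of Bounded Degree

Let $\mathcal G$ be a nonempty class of graphs with degrees at most $\Delta$, and let $W=\{(a,b):\|a\|\le1,\ \|b\|\le\beta\}$. With $S$ ranging over sequences whose graphs lie in $\mathcal G$, define

$$K(\epsilon)=\sup_d\,\inf_{\mathcal A}\,\sup_{S,\;w\in W}\big[L_{\mathcal A}(S)-(1+\epsilon)L_w(S)\big],$$

$$R_N=\sup_d\,\inf_{\mathcal A}\,\sup_{N(S)\le N,\;w\in W}\big[L_{\mathcal A}(S)-L_w(S)\big].$$

The first quantity is the best additive term in a bound of the form (1.1) with factor $1+\epsilon$. The second is the dimension-free minimax regret. Constants in $\lesssim$ and $\asymp$ depend only on $\beta$ and $\Delta$.

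For $w\in W$, either value of a label has probability at least $(1+e^{2+2\Delta\beta})^{-1}$ given any set of other labels. The chain rule therefore gives constants $c_1,c_2>0$ such that

$$c_1N(S)\le L_w(S)\le c_2N(S),\qquad\text{and hence}\qquad R_N\le K(\epsilon)+c_2\epsilon N.\tag{4.4}$$

**4.1 Perturbing an Ising Model.** To use (2.3), we must control a perturbation of an Ising model with arbitrary fields and signs. Ding, Song and Sun [10, Theorem 1.1] did this for perturbations of the fields of a ferromagnet. We need a variant in which the couplings have either sign and are also perturbed. The proof follows their induction, with an extra step for the couplings.

**Lemma 1** *Let $\mu,\mu'$ be Ising models on $G$ with parameters $(f,J)$ and $(f',J')$, where $|J_e|\le\beta$ for all $e$. Let $\nu=\nu_{G,h}$, where*

$$h_v\ge\tfrac12|f_v-f_v'|+4\sum_{e\ni v}|J_e-J_e'|\quad\text{for all }v.$$

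*If $|F|\le1$ and $F$ depends only on the labels in a set $B$, then*

$$|\mu(F)-\mu'(F)|\le\nu(\Sigma),\qquad\text{where }\Sigma=2\sum_{v\in B}y_v .$$

Adding a common constant to $f_v$ and $f_v'$ preserves the hypothesis, and the constant can be chosen so that $\lambda_v(\mu)=-\lambda_v(\mu')$. The lemma for this shifted pair, with $F=y_v$, gives

$$|\lambda_v(\mu)-\lambda_v(\mu')|\le2\lambda_v(\nu).\tag{4.5}$$

*Proof.* We use induction on $|G|$ and, for fixed $|G|$, on the number of parameters in which the two models differ. If they differ in none, Griffiths' inequality gives the claim.

First, for a nonempty vertex set $U$ and any labelings $\xi,\xi'$ of $U$,

$$|\mu(F\mid y_U=\xi)-\mu'(F\mid y_U=\xi')|\le\nu(\Sigma\mid y_U=+).\tag{4.6}$$

If $U$ meets $B$, the right side is at least 2. Otherwise we apply the induction hypothesis on $G-U$. This is allowed because an edge $e$ from $v\notin U$ to $U$ adds $\beta$ to $h_v$, adds at most $\beta+\frac12|J_e-J_e'|$ to $\frac12|f_v-f_v'|$, and leaves the sum over edges.

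*Case 1: a coupling differs.* Suppose that $\eta=|J_{uv}-J'_{uv}|>0$, and let $U=\{u,v\}$ and $s=e^{-2\eta}$. Obtain $\bar\mu$ from $\mu'$ by resetting this coupling to $J_{uv}$. Obtain $\bar\nu$ from $\nu$ by lowering $h_u$ and $h_v$ by $4\eta$.

The density $\mu'/\bar\mu$ is at least $s$ and depends only on $y_U$. So $\mu'$ equals $s\bar\mu$ plus $1-s$ times a mixture of the laws $\mu'(\cdot\mid y_U)$. By induction and (4.6),

$$|\mu(F)-\mu'(F)|\le\tilde\nu(\Sigma),\qquad\tilde\nu=s\bar\nu+(1-s)\bar\nu(\cdot\mid y_U=+).$$

The density $\tilde\nu/\bar\nu$ is proportional to $1+z\mathbf 1\{y_U=+\}$, where

$$z=\frac{e^{2\eta}-1}{\bar\nu(y_U=+)}\le4(e^{2\eta}-1)\le e^{8\eta}-1 .$$

Here we used Griffiths' inequality and $\mathbf 1\{y_U=+\}=(1+y_u)(1+y_v)/4$. This identity also shows that $\tilde\nu$ is an Ising model with nonnegative parameters. Since $\nu/\bar\nu\propto e^{4\eta(y_u+y_v)}$, the bound on $z$ makes $\nu/\tilde\nu$ increasing. By FKG, $\tilde\nu(\Sigma)\le\nu(\Sigma)$.

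*Case 2: all couplings agree, and $f_v\ne f_v'$.* Now obtain $\bar\nu$ from $\nu$ by setting $h_v$ to zero. Put $\Lambda=e^{2\lambda_v(\bar\nu)}\ge1$, $\alpha=\bar\nu(\Sigma)$ and $\alpha_+=\nu(\Sigma\mid y_v=+)\ge\alpha$. Comparing the probabilities of $y_v=-1$ under $\nu$ and $\bar\nu$ gives

$$\nu(\Sigma)=s_0\alpha+(1-s_0)\alpha_+,\qquad s_0=\frac{1+\Lambda}{1+\Lambda e^{2h_v}}.$$

As $f_v$ and $f_v'$ vary, $\mu(F)-\mu'(F)$ is an affine function $D(p,p')$ of $p=\mu(y_v=-1)$ and $p'=\mu'(y_v=+1)$. By (4.6), $|D(0,0)|\le\alpha_+$. Define the curves

$$C_r=\{(p,p')\in[0,1]^2:(1-p)(1-p')=r^2pp'\}.$$

The given pair of models lies on $C_\rho$, where $\rho=e^{\lambda_v(\mu)-\lambda_v(\mu')}$. Exchanging the models if necessary, assume $\rho\ge1$.

Pairs with equal fields at $v$ trace out a curve $C_{r_0}$, apart from its endpoints, and $\rho\le r_0e^{2h_v}$. The induction hypothesis applies to these pairs with reference model $\bar\nu$. It gives $|D|\le\alpha$ on $C_{r_0}$ and, through (4.5), $r_0\le\Lambda$. The bound $|D|\le\alpha$ extends to the convex hull of $C_{r_0}$. This hull contains the chord $C_1$, and thus every $C_t$ with $t$ between 1 and $r_0$. Put $r=\max(1,r_0)$. If $\rho\le r$, we are done.

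Suppose that $\rho>r$. For the given point $(p,p')$, let $\omega(s)=(s-p)(s-p')-r^2pp'$. Then $\omega(\max(p,p'))<0<\omega(1)$. Substituting $p+p'=1-(\rho^2-1)pp'$, we find at $s_1=(1+r)/(1+\rho)$ that

$$\omega(s_1)=(1+r)(\rho-r)\big(pp'-(1+\rho)^{-2}\big)\le0,$$

because $\rho\sqrt{pp'}=\sqrt{(1-p)(1-p')}\le1-\sqrt{pp'}$. Hence $\omega$ has a root $s$ with $\max(s_1,p,p')\le s<1$. The point $(p/s,p'/s)$ lies on $C_r$, so

$$|D(p,p')|=|sD(p/s,p'/s)+(1-s)D(0,0)|\le s\alpha+(1-s)\alpha_+ .$$

Finally, $s\ge s_1\ge(1+r)/(1+re^{2h_v})\ge s_0$ because $r\le\Lambda$. The right side is therefore at most $\nu(\Sigma)$. ∎

**4.2 Relationship with the Susceptibility.** We now bound the regret from both sides in terms of the ferromagnet.

**Theorem 2** *Suppose that all graphs in $S$ have degrees at most $\Delta$. For every $\sigma>0$ and every $w=(a,b)$ with $\|b\|\le\beta$,*

$$L^\sigma(S)\le L_w(S)+\frac{\|w\|^2}{2\sigma^2}+8(1+4\Delta)^2\sum_t\psi_{G_t}(\sigma).$$

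*Proof.* We apply (2.3) and fix a round with graph $G$. Let $\mu$ and $\mu'$ be the predictions of $w$ and $w'$. Then $\mu'\propto e^H\mu$, where $H(y)=\sum_vg_vy_v+\sum_{uv}g_{uv}y_uy_v$. Since $EH(y)=0$ for each $y$, the expected excess loss of $w'$ in this round is

$$E\log\mu(e^H)=E\big[\mu'(H)-KL(\mu'\|\mu)\big]\le E\big[\mu'(H)-\mu(H)\big].$$

Put $h_v=|g_v|+4\sum_{e\ni v}|g_e|$ and $m_v(h)=\nu_{G,h}(y_v)$. Lemma 1, applied to each $y_v$ and each $y_uy_v$, gives

$$\mu'(H)-\mu(H)\le2\sum_vh_v\,m_v(h).$$

By Griffiths and GHS, $m_v$ is nondecreasing, and it is concave along nonnegative directions. Also $m_v(0)=0$. Hence

$$m_v(h)\le m_v(\sigma\mathbf 1+h)\le m_v(\sigma\mathbf 1)+\langle\nabla m_v(\sigma\mathbf 1),h\rangle,\qquad\langle\nabla m_v(\sigma\mathbf 1),\sigma\mathbf 1\rangle\le m_v(\sigma\mathbf 1).$$

Let $C=1+4\Delta$. Minkowski's inequality gives $Eh_v^2\le C^2\sigma^2$, so $Eh_v\le C\sigma$ and $Eh_uh_v\le C^2\sigma^2$. Therefore $E[h_vm_v(h)]\le2C^2\sigma m_v(\sigma\mathbf 1)$. The excess loss is thus at most $4C^2\sigma\psi_G'(\sigma)$, which is at most $8C^2\psi_G(\sigma)$ by (2.2). ∎

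**Theorem 3** *If $G\in\mathcal G$ has $n$ vertices, then for every integer $T\ge1$,*

$$R_{nT}\ge\tfrac14\min\big\{T,\sqrt{nT\chi_G}\big\}.$$

*Proof.* Use the $T$-fold design on $G$ with $h=\min\{T^{-1/2},(n\chi_G)^{-1/2}\}$, so that every $(h\xi,\beta\mathbf e_1)$ lies in $W$. On these inputs a forecaster defines a probability distribution on sequences of labelings. As observed by Shtarkov [24], its worst-case regret is then at least

$$\log\sum_{y^1,\dots,y^T}\max_\xi\prod_t\nu_{G,\xi_th}(y^t)=T\log\frac{\nu_{G,0}(e^{h|M|})}{\nu_{G,0}(\cosh hM)}=T\log\Big(1+e^{-\psi_G(h)}\nu_{G,0}(\sinh h|M|)\Big).$$

Let $z=h\sqrt{n\chi_G}\le1$. By (2.2), the last expression is at least $T\log(1+z/\sqrt{3e})\ge Tz/4$. ∎

Together, these bounds tell us exactly when a CRF has the rates of logistic regression.

**Theorem 4** *For any class $\mathcal G$ of bounded degree and any $\beta>0$, the following are equivalent: (i) $\sup_{G\in\mathcal G}\chi_G<\infty$; (ii) $K(\epsilon)=O(1/\epsilon)$ as $\epsilon\to0$; (iii) $R_N=O(\sqrt N)$.*

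*Proof.* Assume (i), and take $\sigma^2$ to be a small multiple of $\epsilon$. By (2.2) and (4.4), the last term in Theorem 2 is at most $\epsilon L_w(S)$, which proves (ii). Next, (ii) implies (iii) by (4.4) with $\epsilon=N^{-1/2}$. Finally, if $R_N\le C\sqrt N$ for all $N$, then Theorem 3 with $T\ge|G|\chi_G$ gives $\chi_G\le16C^2$. ∎

**4.3 Exact Rates.** The next theorem gives the optimal rates for three classes at every value of $\beta$.

**Theorem 5** *Fix $\beta>0$ and $\Delta\ge3$, and put $q=\Delta-1$ and $\theta=\tanh\beta$. As $\epsilon\to0$ and $N\to\infty$, the quantities $K(\epsilon)$ and $R_N$ have the following orders, up to constant factors.*

| Class $\mathcal G$ | Threshold for $\beta$ | Below | At | Above |
|---|---|---|---|---|
| All graphs with degrees $\le\Delta$ | $q\theta=1$ | $\epsilon^{-1}$, $\;N^{1/2}$ | $\epsilon^{-3/2}$, $\;N^{3/5}$ | $\epsilon^{-2}$, $\;N^{2/3}$ |
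| Forests with degrees $\le\Delta$ | $q\theta^2=1$ | $\epsilon^{-1}$, $\;N^{1/2}$ | $\epsilon^{-1}\log\frac1\epsilon$, $\;\sqrt{N\log N}$ | $\epsilon^{-\gamma_*}$, $\;N^{\gamma_*/(1+\gamma_*)}$ |
| Finite subgraphs of $\mathbb Z^2$ | $e^{2\beta}=1+\sqrt2$ | $\epsilon^{-1}$, $\;N^{1/2}$ | $\epsilon^{-15/8}$, $\;N^{15/23}$ | $\epsilon^{-2}$, $\;N^{2/3}$ |

*Here $\gamma_*=2\log(q\theta)/\log q$, which lies in $(1,2)$ above the forest threshold. All upper bounds are attained by the Bayesian forecaster with prior $\sum_{j\ge1}\frac1{j(j+1)}\mathcal N(0,2^{-j}I)$.*

*Proof.* We first reduce the theorem to two estimates, for a suitable $\gamma\in[1,2]$.

**(U)** $\psi_G(h)\lesssim|G|h^{2/\gamma}$ for all $G\in\mathcal G$ and $0<h\le1/2$.

**(L)** For every large $n$, some $G\in\mathcal G$ has $|G|\asymp n$ and $\chi_G\gtrsim n^{\gamma-1}$.

Given (U), apply Theorem 2 with $\sigma^2$ a small multiple of $\epsilon^\gamma$. By (4.4), $K(\epsilon)\lesssim\epsilon^{-\gamma}$, and the choice $\epsilon=N^{-1/(1+\gamma)}$ gives $R_N\lesssim N^{\gamma/(1+\gamma)}$.

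Given (L), apply Theorem 3 with $|G|\asymp N^{1/(1+\gamma)}$ and $T=\lfloor N/|G|\rfloor$. This gives $R_N\gtrsim N^{\gamma/(1+\gamma)}$. Taking $N$ to be a small multiple of $\epsilon^{-1-\gamma}$ in (4.4) then gives $K(\epsilon)\gtrsim\epsilon^{-\gamma}$.

For the logarithmic entry, the two estimates will instead be $\psi_G(h)\lesssim|G|h^2\log(1/h)$ and $\chi_G\gtrsim\log n$. The same four steps apply, in order, with

$$\sigma^2\asymp\frac{\epsilon}{\log(1/\epsilon)},\qquad\epsilon=\sqrt{\frac{\log N}N},\qquad|G|\asymp N^{1/4},\qquad N\asymp\frac{\log(1/\epsilon)}{\epsilon^2}.$$

In every case we may take $\sigma^2=2^{-j}$. The mixture prior loses at most $\log(j(j+1))=O(\log\log(1/\epsilon))$ more than this component, so it attains the same orders.

Estimate (U) always holds for $\gamma=2$, since $M\le|G|$. Estimate (L) holds in all three classes for $\gamma=1$, since $\chi_G\ge1$. We now prove the remaining estimates.

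*All graphs: estimate (U) for $q\theta\le1$.* We derive the Bethe bound on the magnetization [15] by Weitz's telescoping argument [25]. Let $\tau(t)=\operatorname{artanh}(\theta\tanh t)$ and $\lambda_G(v)=\lambda_v(\nu_{G,h})$. If $u_1,\dots,u_k$ are the neighbors of $v$, then

$$\lambda_G(v)-h=\frac12\log\frac{\nu_{G-v,h}\big(e^{\beta\sum_iy_{u_i}}\big)}{\nu_{G-v,h}\big(e^{-\beta\sum_iy_{u_i}}\big)}=\sum_i\tau(t_i).$$

Here $t_i=\lambda_{u_i}(\mu_i)$, and $\mu_i$ is $\nu_{G-v,h}$ with extra field $+\beta$ at $u_j$ for $j<i$ and $-\beta$ at $u_j$ for $j>i$. The same identity with $-h$ in place of $h$ reads $h-\lambda_G(v)=\sum_i\tau(t_i')$. By (4.5), $|t_i-t_i'|\le2\lambda_{G-v}(u_i)$.

The function $\tau$ is odd and increasing, and it is concave on $[0,\infty)$. So $\tau(t)-\tau(t')\le2\tau(|t-t'|/2)$, and subtracting the two identities gives

$$\lambda_G(v)\le h+\sum_i\tau\big(\lambda_{G-v}(u_i)\big).$$

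Suppose that $t\ge0$ satisfies $h+q\tau(t)\le t$. By induction on $|G|$, $\lambda_G(v)\le t$ whenever $v$ has degree at most $q$. It follows that $\lambda_G(v)\le2t$ for every $v$, and so $\psi_G(h)\le h\psi_G'(h)\le2|G|ht$.

If $q\theta<1$, take $t=h/(1-q\theta)$ to get (U) with $\gamma=1$. If $q\theta=1$, then $t-q\tau(t)=(1-\theta^2)t^3/3+O(t^5)$. We may thus take $t\asymp h^{1/3}$, which gives (U) with $\gamma=3/2$.

*All graphs: estimate (L) for $q\theta\ge1$.* We average over random regular graphs. The critical fluctuation scale $n^{3/4}$ is known for such graphs [4, 7], and we give a short derivation of what we need.

For even $n$, draw a labeling $y$ and perfect matchings $\pi_1,\dots,\pi_\Delta$ of $n$ vertices from the joint law

$$\mathbb P\propto\prod_i\prod_{uv\in\pi_i}(1+\theta y_uy_v).$$

Given the matchings, $y$ follows the zero-field model with coupling $\beta$ on their union, a multigraph.

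Let $P_\theta(m)$ be the probability that the labels in $n/2$ independent pairs, each with law $(1+\theta yy')/4$, sum to $m$. Fix $y$ with $M=m$. By permutation symmetry, the average of $\prod_{uv\in\pi}(1+\theta y_uy_v)$ over matchings $\pi$ equals $P_\theta(m)/P_0(m)$. Hence

$$\mathbb P(M=m)\propto P_\theta(m)^\Delta P_0(m)^{1-\Delta}.$$

For even $|m|\le n/2$, the local limit theorem for large deviations [22] gives

$$P_\theta(m)=n^{-1/2}\exp\Big(-\frac{m^2}{2(1+\theta)n}+O\Big(1+\frac{m^4}{n^3}\Big)\Big),$$

and likewise for $P_0$. To see this in the whole range, tilt the pairs exponentially so that their sum has mean $m$. The local central limit theorem is uniform over this compact family of tilts, and the rate function of a pair is even and analytic. Consequently,

$$\mathbb P(M=m)\propto\exp\Big(\zeta\frac{m^2}n+O\Big(1+\frac{m^4}{n^3}\Big)\Big),\qquad\zeta=\frac{q\theta-1}{2(1+\theta)} .$$

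Let $r=n^{3/4}$ if $\zeta=0$, and let $r$ be a sufficiently small constant multiple of $n$ if $\zeta>0$. For large $n$, each even $m\in[2r,3r]$ has at least a constant times the probability of each $m$ with $|m|<r$. Thus $\mathbb P(|M|\ge r)\ge c_0$ for a constant $c_0>0$.

It remains to remove repeated edges. Given $y$, the matchings are independent. Exchanging two vertices in a matching changes its weight by a factor of at most $e^{4\beta}$, so $\mathbb P(uv\in\pi_i\mid y)\le e^{4\beta}/(n-1)$. The expected number of repeated edges is therefore bounded. By Markov's inequality and averaging, for a constant $k$ some multigraph has at most $k$ repeated edges and gives the event $|M|\ge r$ probability at least $c_0/2$.

Deleting the repetitions changes probabilities by a factor of at most $e^{2\beta k}$. The resulting simple graph has $\chi_G\gtrsim r^2/n$. This is (L) with $\gamma=3/2$ at the threshold and $\gamma=2$ above it.

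*Forests.* The relevant exponent for regular trees goes back to Müller-Hartmann and Zittartz [20]. We need a bound that is uniform over all forests. Let

$$X(k)=\sum_{i\ge0}\theta^{2i}\min(q^i,k).$$

As $k\to\infty$, this has order $1$, $\log k$ or $k^{\gamma_*-1}$ according as $q\theta^2$ is less than, equal to or greater than 1.

Root each component at a leaf, so that every vertex has at most $q$ children. Let $n_i(z)$ count the descendants of $z$ at distance $i$. Then $\sum_zn_i(z)\le|G|$. If all components have at most $k$ vertices, then also $n_i(z)\le\min(q^i,k)$. Two vertices at distance $\ell$ have correlation $\theta^\ell$ under $\nu_{G,0}$. Grouping pairs by their lowest common ancestor, for such a forest we get

$$\chi_G\le\frac2{|G|}\sum_{i\le j}\theta^{i+j}\sum_zn_i(z)n_j(z)\le\frac{2X(k)}{1-\theta}.$$

In an arbitrary forest of the class, repeatedly detach a minimal rooted subtree with at least $k$ vertices. This deletes at most $|G|/k$ edges and leaves components with at most $qk$ vertices. Each deletion changes $\psi_G(h)$ by at most $2\beta$. By (2.2),

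$$\frac{\psi_G(h)}{|G|}\le\frac{2\beta}k+\frac{h^2X(qk)}{1-\theta}.$$

Take $k=\lceil h^{-2}\rceil$ at or below the threshold, and $k=\lceil h^{-2/\gamma_*}\rceil$ above it. This proves (U), in its logarithmic form at the threshold.

For (L), take the complete $q$-ary tree of depth $\ell$. At least half of its vertices are leaves, and each leaf has $(q-1)q^{i-1}$ leaves at distance $2i$ for $1\le i\le\ell$. Hence $\chi_G\ge\frac14\sum_{i=1}^\ell(q\theta^2)^i$. This has order $\log|G|$ at the threshold and $|G|^{\gamma_*-1}$ above it.

*The square grid.* We use four published facts about the ferromagnet on $\mathbb Z^2$, whose critical point is $\beta_c=\frac12\log(1+\sqrt2)$.

1. For $\beta<\beta_c$, the infinite-volume susceptibility is finite [1].
2. At $\beta_c$, the infinite-volume magnetization in a field $h>0$ is $O(h^{1/15})$ [3, Theorem 1.1].
3. At $\beta_c$, in an $n$-vertex discretization of a square with free boundary, the correlation of two labels is at least a constant times $n^{-1/8}$. This holds uniformly for vertices separated from each other and from the boundary by a fixed fraction of the side length [6, Theorem 1.1].
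4. For $\beta>\beta_c$, the spontaneous magnetization $m^*$ is positive, and in an $n$-vertex square with free boundary the probability that $|M|\le m^*n/2$ tends to zero [5].

By Griffiths' inequality, correlations and magnetizations on a finite subgraph are at most their infinite-volume values. So the first fact and (2.2) give (U) with $\gamma=1$. The second gives $\psi_G(h)\lesssim|G|h^{16/15}$, which is (U) with $\gamma=15/8$. Since all correlations are nonnegative, the third gives $\chi_G\gtrsim n^{7/8}$, which is (L) with $\gamma=15/8$. The fourth gives (L) with $\gamma=2$. ∎

## 5 Discussion

**5.1 Where the Extra Loss Comes From.** The proof of (1.1) relies on a small change of weights causing a small change of log-odds. In a CRF, correlated labels add up their fields. Informally, a graph can behave like one label with a feature of norm $\sqrt{|G|\chi_G}$. A weight vector of norm one can then steer about $|G|\chi_G$ examples independently, and the forecaster pays a constant for each. Theorem 5 shows that, in the three classes considered, no choice of signs, features or labels is worse by more than a constant factor.

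**5.2 Scope of the Results.** The lower bounds let the dimension grow with $N$, which is the regime that (1.1) addresses. The critical rates use separate norm bounds for state and transition weights. Under a single joint bound, spending norm on the fields would lower the couplings, and we make no claim about that case at the threshold. As in [2], the Bayesian forecaster uses the exact posterior, and we do not address the cost of computing it.

## 6 Conclusion

The exponential family characterization in [2] passes from logistic regression to CRFs, but the online guarantee does so only in part. For binary chains, the norm penalty must grow by a factor of order $e^{4\beta}$. For binary pairwise CRFs with bounded degrees and weights, the rate $\sqrt N$ survives exactly when the susceptibility is bounded. In the three classes of Theorem 5, Bayesian prediction remains optimal up to constant factors even after that rate is lost.

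Two questions remain open. One is to find the thresholds for more than two labels, where the correlation inequalities used here are unavailable. The other is whether Gaussian scale mixtures attain the minimax order on every class of bounded-degree graphs.
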